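\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Fi}{\mathcal I}
\newcommand{\Fb}{\bar{\mathcal I}}
\newcommand{\En}{\mathcal E}
\newcommand{\Seg}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sump}{\sideset{}{'}\sum}
\allowdisplaybreaks

\title{How many bands does sparse Bayesian\\ multidimensional scaling need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banded sparse Bayesian multidimensional scaling (B-sBMDS) embeds $N$ objects in $\RR^D$ using only $B$ diagonals of a noisy dissimilarity matrix. Sheth, Smith and Holbrook introduced the method, studied its consistency for $D=1$, and suggested from experiments that about $D\sqrt N$ bands are needed in general. We determine the number of bands under the standard Gaussian prior and truncated normal noise of known variance. For all $D\ge2$, fixed or growing with $N$ at any rate, the posterior is consistent if and only if $B\gg D^{2/3}N^{1/3}$. We then solve the critical regime. A posterior draw is locally a rotated copy of the truth, and the rotation decorrelates along the band over an explicit length $\xi=\Fb B^3/\{3D(D-1)\}$, where $\Fb$ is the mean Fisher information of one dissimilarity. In fixed dimension this rotation converges to Brownian motion on $SO(D)$. We obtain the exact limiting mean squared error as a function of $\tau=\lim N/\xi$; as $D\to\infty$ it equals $1-2(\tau-1+e^{-\tau})/\tau^2$. Finally, we show that $\sqrt{DN}$ is a second threshold, beyond which contiguous bands are nearly as accurate as any design of the same size, and that no rule for selecting $O(N)$ dissimilarities is consistent, even an adaptive one.
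\end{abstract}

\section{Introduction}

Multidimensional scaling represents $N$ objects by points of $\RR^D$ whose distances match observed dissimilarities \citep{torgerson}. Its Bayesian version, BMDS, treats the points as latent variables and the dissimilarities as truncated normal measurements of their distances \citep{oh}. A likelihood evaluation then involves every pair of objects. To reduce this cost, \citet{sheth24} keep only part of the dissimilarity matrix. The variant they recommend for most uses, B-sBMDS, keeps the $B$ diagonals nearest the main diagonal, so that the likelihood has at most $NB$ factors.

The user must choose $B$, and existing theory gives little guidance. \citet{sheth24} state a consistency theorem for $D=1$ whose assumptions allow polylogarithmically many bands. They sketch an extension to higher dimensions, but see no route to a reasonable dependence on $D$. On the basis of experiments they suggest $B\approx D\sqrt N$, and they ask whether a data-informed design can be consistent at linear cost. Their later work proves consistency of a different, tree-based approximation, and notes that guarantees for sparse BMDS are still missing when $D>1$ \citep{sheth26}.

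We show that the threshold for consistency is $D^{2/3}N^{1/3}$, and we describe the posterior at the threshold. The obstruction has no counterpart on the line. When $D\ge2$, one may rotate the $i$th point by a matrix that varies slowly with $i$. This preserves the prior and barely changes the observed distances, yet it can change most unobserved distances substantially. Slow twists of this kind underlie the theorem of \citet{mermin} in statistical physics, and they limit recovery in group synchronization on low-dimensional grids \citep{abbe}; see also \citet{garban}. For linear relative measurements, the corresponding accumulation of error is an effective resistance \citep{barooah}. In B-sBMDS, however, no rotation is ever observed. Each must be inferred along with the locations themselves, and most of our work goes into showing that these nuisance parameters cost nothing to first order, uniformly in $D$.

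The closest positive results concern estimators that are assembled from local pieces. \citet{arias} prove a perturbation bound for sequential lateration, with a constant that in the worst case grows exponentially in the number of steps. \citet{zheng} align spectral embeddings along a chain of overlapping submatrices and obtain entrywise bounds and normal approximations. In the homogeneous case they require the number of links to be at most about the square root of the block size, which for a band would mean $B\gtrsim N^{2/3}$. Other work treats complete matrices \citep{vishwanath} or pairs that are close in the latent space \citep{javanmard}. To our knowledge, neither the threshold for banded distance data nor the limiting posterior was previously known in any dimension $D\ge2$.

Section \ref{sec:methods} sets up the model and states the threshold. Section \ref{sec:results} gives the limiting error, the limiting posterior and a lower bound for arbitrary designs. Section \ref{sec:disc} discusses limitations, and the appendices contain the proofs.

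\section{Methods}\label{sec:methods}

\subsection{Banded Bayesian multidimensional scaling}

Let $D\ge2$ and $1\le B<N$, and fix a known $\sigma>0$. The latent locations $x_1,\dots,x_N$ are independent $N(0,I_D)$ vectors and form the rows of a matrix $X$. Write $d_{ij}=|x_i-x_j|$. Given $X$, we observe independent dissimilarities
\begin{align}\label{eq:model}
\delta_{ij}=\delta_{ji}\sim N_{(0,\infty)}(d_{ij},\sigma^2),\qquad 0<j-i\le B,
\end{align}
where the subscript denotes truncation. Let $\Delta$ be the collection of observations. Draw $\tilde X$ from the posterior, independently of $X$ given $\Delta$, and let $\tilde d_{ij}$ be its distances. We measure accuracy by
\begin{align}
\MSE=\binom N2^{-1}\sum_{i<j}\EE(\tilde d_{ij}-d_{ij})^2,
\end{align}
and call the posterior \emph{consistent} if $\MSE\to0$. The location prior and the criterion follow the simulation study of \citet{sheth24}. Since $\EE(\tilde d_{ij}-d_{ij})^2=2\,\EE\operatorname{Var}(d_{ij}\mid\Delta)$, the $\MSE$ is twice the Bayes risk. Our lower bounds therefore constrain every estimator.

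\subsection{Fisher information and the persistence length}

Let $p_d$ and $\mu(d)$ be the density and mean of $N_{(0,\infty)}(d,\sigma^2)$. Thus $\mu(d)=d+\sigma\phi(d/\sigma)/\Phi(d/\sigma)$, and every derivative of $\mu$ is bounded on $[0,\infty)$. The score and Fisher information of one observation are
\[
s_{ij}=\{\delta_{ij}-\mu(d_{ij})\}/\sigma^2,\qquad \Fi(d)=\mu'(d)/\sigma^2 .
\]
The function $\Fi$ is bounded above and away from zero, and tends to $\sigma^{-2}$ as $d\to\infty$. Put $\Fb=\EE\,\Fi(d_{12})$ and define the \emph{persistence length}
\begin{align}\label{eq:xi}
\xi=\frac{\Fb\,B^3}{3D(D-1)} .
\end{align}
Its order has an informal explanation. Two adjacent blocks of $B$ objects share about $B^2$ observations, and their relative rotation has about $D^2$ parameters. Each link thus adds squared error of order $D^2/B^2$, and the orientation is lost after $B^2/D^2$ blocks.

\subsection{Posterior consistency}

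\begin{thm}\label{thm:main}
Along any sequence of triples $(N,B,D)$ with $D\ge2$,
\begin{align}\label{eq:iff}
\MSE\to0\quad\text{if and only if}\quad \frac{B}{D^{2/3}N^{1/3}}\to\infty .
\end{align}
Moreover, let $\mathcal R=\min\{1,\,D/B+ND^2/B^3\}$. For each $\varepsilon>0$ there are constants $c=c(\sigma)>0$ and $C=C(\sigma,\varepsilon)$ such that, for all $N$, $B$ and $D\geq 2$,
\begin{align}\label{eq:rate}
c\,\mathcal R\le\MSE\le C\,(1+B/D)^{\varepsilon}\,\mathcal R .
\end{align}
\end{thm}

\begin{proof} See Appendix \ref{app:B}. \end{proof}

The threshold \eqref{eq:iff} has no logarithmic factor and no restriction on the growth of $D$. It shows that far fewer than $D\sqrt N$ bands suffice. It also shows that, under this prior, polylogarithmically many bands do not suffice in any dimension above one.

\section{Results}\label{sec:results}

\subsection{Accuracy at the threshold}

\begin{assumption}\label{ass}
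As $N\to\infty$, we have $B/D\to\infty$ and $N/\xi\to\tau\in[0,\infty]$, and either $D\ge2$ is fixed or $D\to\infty$.
\end{assumption}

\begin{remark}
By \eqref{eq:rate}, consistency requires $B/D\to\infty$. The other two conditions can always be arranged by passing to a subsequence.
\end{remark}

Let $(\mathcal U_t)_{t\ge0}$ be Brownian motion on $SO(D)$ for the Frobenius metric, started at $I$, with time scaled so that $\EE\,\mathcal U_t=e^{-t}I$. Let $\mathcal U_\infty$ be uniform on $SO(D)$. For independent $x,y\sim N(0,I_D)$, independent of $\mathcal U$, set
\[
\Psi_D(t)=\EE\big(|x-y|-|x-\mathcal U_ty|\big)^2,\qquad \Psi_\infty(t)=1-e^{-t}.
\]

\begin{thm}\label{thm:curve}
Under Assumption \ref{ass},
\begin{align}
\MSE\longrightarrow 2\int_0^1(1-s)\,\Psi_D(\tau s)\,ds ,
\end{align}
with $\Psi_\infty$ in place of $\Psi_D$ if $D\to\infty$. In the latter case the limit is $1-2(\tau-1+e^{-\tau})/\tau^2$, extended by continuity to $\tau=0$ and $\tau=\infty$.
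\end{thm}

The next theorem describes the posterior draws that produce this curve.

\begin{thm}\label{thm:frame}
Under Assumption \ref{ass}, there are random orthogonal matrices $Q(1),\dots,Q(N)$ with the following properties.
\begin{enumerate}
\item $(ND)^{-1}\sum_i\EE|\tilde x_i-Q(i)x_i|^2\to0$.
\item $\max_{i,j}\big|D^{-1}\EE\tr\{Q(i)^\top Q(j)\}-e^{-|i-j|/\xi}\big|\to0$.
\item If $D$ is fixed and the indices $i_0\le\dots\le i_q$ satisfy $(i_a-i_0)/\xi\to t_a<\infty$, then $\big(Q(i_0)^\top Q(i_a)\big)_{a\le q}$ converges in distribution to $(\mathcal U_{t_a})_{a\le q}$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:curve} and \ref{thm:frame}] See Appendix \ref{app:A}. \end{proof}

Below the threshold, and provided $B\gg D$, a posterior draw therefore has the correct shape on stretches of indices much shorter than $\xi$. Its error lies in the relative orientation of distant stretches.

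Table \ref{tab} evaluates $N/\xi$ in the simulation setting of \citet{sheth24}. They report that, with $1{,}000$ objects, ten bands lose accuracy as the noise grows and five bands are inaccurate. This agrees with a transition where $N/\xi$ is of order one, although the comparison is only qualitative at such small $B$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$B$ & $\sigma=0.1$ & $\sigma=0.2$ & $\sigma=0.3$ & $\sigma=0.4$\\ \hline
5 & 0.48 & 1.92 & 4.32 & 7.68\\
10 & 0.06 & 0.24 & 0.54 & 0.96\\
20 & 0.01 & 0.03 & 0.07 & 0.12
\end{tabular}
\caption{Values of $N/\xi$ for $N=1{,}000$ and $D=2$, with $\Fb$ approximated by $\sigma^{-2}$.}\label{tab}
\end{table}

\subsection{Data-informed designs}

\begin{prop}\label{prop:adapt}
Replace the band in \eqref{eq:model} by at most $m$ distinct pairs, each chosen by a possibly randomized rule that may use all earlier observations. Then $\MSE\ge c(\sigma)\min\{1,ND/m\}$ for some $c(\sigma)>0$.
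\end{prop}

\begin{proof} See Appendix \ref{app:B}. \end{proof}

Hence no method that reads $O(N)$ dissimilarities is consistent. Taking $m=NB$ shows that the term $D/B$ in \eqref{eq:rate} is unavoidable for every design of that size. The second term dominates exactly when $B<\sqrt{DN}$. A square-root rule thus does have a role: from $B\asymp\sqrt{DN}$ onward, contiguous bands are optimal among all designs, up to the factor $C(1+B/D)^\varepsilon$.

\section{Discussion}\label{sec:disc}

The persistence length gives a direct rule for choosing the number of bands. To reach a given point $\tau$ on the curve of Theorem \ref{thm:curve}, take
\[
B=\{3D(D-1)N/(\tau\Fb)\}^{1/3},
\]
where $\Fb\approx\sigma^{-2}$ when truncation is rare. At the threshold the likelihood has on the order of $D^{2/3}N^{4/3}$ factors.

Several questions remain. We take $\sigma$ as known and the model as correctly specified. We use rotation invariance of the prior in an essential way; an anisotropic prior carries information about orientation and should lead to a different threshold. We have not removed the factor $(1+B/D)^\varepsilon$ from \eqref{eq:rate}, although it affects neither \eqref{eq:iff} nor Theorems \ref{thm:curve} and \ref{thm:frame}. Finally, our results concern the posterior itself and not the mixing of samplers. Theorem \ref{thm:frame} suggests that proposals which twist long stretches of the configuration may be useful.

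\appendix
\section{Proof of Theorems \ref{thm:curve} and \ref{thm:frame}}\label{app:A}

We cut the indices into segments that are long compared with $B$ and short compared with $\xi$. The scores for twisting these segments form a martingale difference sequence even after conditioning on all the data (Section \ref{sec:twist}). We then estimate the rotation across each segment, with an error that equals this score to first order (Sections \ref{sec:local} and \ref{sec:eff}). Together these facts identify the posterior law of the rotations.

Throughout, $\rho=D/B\to0$, and statements hold for small enough $\rho$. Constants depend only on $\sigma$ and on the order of any moment involved. We write $\alpha\prec\beta$ if $\alpha\le\theta\beta$ for a deterministic $\theta=\rho^{-o(1)}$ that is uniform over all indices. The symbol $O_\prec(\beta)$ denotes a term of norm $\prec\beta$, where the norm is the operator norm $\|\cdot\|$ unless stated otherwise. \emph{High probability} means probability $1-O(\rho^q)$ for every $q$. We write $A^+$ for the pseudoinverse, $\|\cdot\|_p$ for the $L^p$ norm, and
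\[
\ntr A=\tr A/D,\qquad \nm A^2=\EE\|A\|_F^2/D,\qquad x\wedge y=xy^\top-yx^\top .
\]

\subsection{Twisting the Configuration}\label{sec:twist}

Let $x,y$ be independent $N(0,I_D)$ vectors and $d=|x-y|$. Since $x\wedge y=\frac12(x-y)\wedge(x+y)$ and the two factors are independent, we have, for every skew-symmetric $A$,
\begin{align}\label{eq:gauss}
\frac{\|x\wedge y\|_F^2}{d^2}\sim\chi^2_{D-1}\ \text{ independently of }d,\qquad
\EE[(x^\top Ay)^2\mid d]=\frac{d^2\|A\|_F^2}{2D}.
\end{align}
Note also that $\langle A,x\wedge y\rangle=2x^\top Ay$.

Let $\mathcal V$ be a polynomial vector field on $\RR^{ND}$, acting on functions by differentiation, and put
\[
s_{\mathcal V}=\operatorname{div}\mathcal V-\langle X,\mathcal V\rangle+\sum_{\text{observed }i<j}s_{ij}\,\mathcal Vd_{ij}.
\]
For fixed $\Delta$, the joint density of $(X,\Delta)$ is locally Lipschitz in $X$ and has Gaussian decay. Integration by parts gives
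\begin{align}\label{eq:ibp}
\EE[h\,s_{\mathcal V}]=-\EE[\mathcal Vh].
\end{align}
We use this for $h=d_{ij}$, and for square-integrable functions $h$ of $\Delta$ and of the locations that $\mathcal V$ does not move. In the second case the right side is zero.

Now set
\[
r=\lceil\log(1/\rho)\rceil,\quad n=\lfloor B/(2r)\rfloor,\quad K=\lceil\rho^{-1/10}\rceil,\quad L=Krn,\quad M=\max\{1,\lfloor N/L\rfloor\}.
\]
Divide $\{1,\dots,N\}$ into consecutive \emph{segments} $\Seg_1,\dots,\Seg_M$. All have length $L$ except the last, whose length lies between $B$ and $2L$. For $k<M$, let $f_i$ equal $0$ for $i\le(k-1)L+B$, equal $1$ for $i\ge kL-B$, and be linear in between. Put $f_{ij}=f_j-f_i$. An observed pair with $f_{ij}\ne0$ lies inside $\Seg_k$ and has $|f_{ij}|=O(1/K)$. With sums running over observed pairs $i<j$, define
\begin{align}\label{eq:zeta}
\En=\sum f_{ij}^2,\qquad \lambda=\frac{D(D-1)}{\Fb\En},\qquad
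\zeta_k=-\frac{D}{\Fb\En}\sum f_{ij}\,s_{ij}\,\frac{x_i\wedge x_j}{d_{ij}} .
\end{align}
Since $L/B\to\infty$, we have $\En\sim L^{-1}\sum_{h\le B}h^2\sim B^3/(3L)$. Consequently
\begin{align}\label{eq:scales}
\En\asymp B^2/K,\qquad \lambda\sim L/\xi\asymp K\rho^2\to0 .
\end{align}
In particular, any quantity $\prec\rho$ is $o(\sqrt\lambda)$. Let $\mathcal F_k$ be generated by \emph{all} of $\Delta$ and by the $x_i$ with $i\le(k-1)L+B$.

\begin{lemma}\label{lem:zeta}
The skew-symmetric matrices $\zeta_k$ are i.i.d., and their law is invariant under orthogonal conjugation. Each $\zeta_k$ is $\mathcal F_{k+1}$-measurable. For skew-symmetric $A$,
\[
\EE[\zeta_k\mid\mathcal F_k]=0,\qquad \EE\langle A,\zeta_k\rangle^2=\frac{2\lambda\|A\|_F^2}{D-1},\qquad \EE\zeta_k^2=-\lambda I,\qquad \EE\,\ntr\zeta_k^4=O(\lambda^2).
\]
\end{lemma}

\begin{proof}
The statements about independence, invariance and measurability follow from \eqref{eq:zeta}. Let $\mathcal V$ move $x_i$ with velocity $f_iAx_i$. Then $\operatorname{div}\mathcal V=\langle X,\mathcal V\rangle=0$ and $\mathcal Vd_{ij}=-f_{ij}x_i^\top Ax_j/d_{ij}$. Thus $\langle A,\zeta_k\rangle$ is a constant multiple of $s_{\mathcal V}$, and \eqref{eq:ibp} gives the first identity.

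Write $\zeta_k=\sum_e\zeta_{(e)}$ as a sum over pairs. Given $X$, the terms are independent and centered, so \eqref{eq:gauss} gives the second identity. Summing it over an orthonormal basis gives $\nm{\zeta_k}^2=\lambda$. The third identity follows because invariance makes $\EE\zeta_k^2$ a scalar matrix.

For skew-symmetric matrices, $\tr(AA'AA')\le\|AA'\|_F^2=\tr(A^2A'^2)$. Hence
\[
\EE\tr\zeta_k^4\le3\sum_{e,e'}\EE\tr\big(\zeta_{(e)}^2\zeta_{(e')}^2\big).
\]
Disjoint pairs give independent factors with nonpositive scalar means, so they contribute at most $D\lambda^2$ to the sum. There are $O(KB^3)$ other terms. Each is at most $\max_e\EE\|\zeta_{(e)}\|_F^4=O(D^6/B^8)$, by \eqref{eq:gauss}. Their total is $O(DK\rho^5)=O(D\lambda^2)$.
\end{proof}

\subsection{Local Estimates of Locations}\label{sec:local}

We first remove the bias caused by truncation. Let $\Lambda=r\sqrt D$.

\begin{lemma}\label{lem:debias}
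There is a function $g$, depending on $\rho$ and $D$, with the following properties for $y\sim p_d$ and all $d\ge0$. The sub-Gaussian norm of $g(y)-\EE g(y)$ is $\prec\sqrt D$. The bias $|\EE g(y)-d^2|$ is $O(1+d^2)$, and it is at most $\rho^{10}$ when $d\le\Lambda/2$.
\end{lemma}

\begin{proof}
Integration by parts gives $\EE y^2=d^2+\sigma^2+\sigma^4p_d'(0)$. For an integer $\nu\ge1$, choose a polynomial $q$ with $\int_0^1q(u)u^l\,du=1_{\{l=1\}}$ for $0\le l\le\nu$. Put $w=\rho^{11/\nu}$ and
\[
g(y)=\min(y,\Lambda)^2-\sigma^2-\sigma^4w^{-2}q(y/w)1_{\{y\le w\}} .
\]
By Taylor's theorem, the last term has mean $-\sigma^4p_d'(0)+O_\nu(\rho^{11})$, uniformly in $d$. It is bounded by $O_\nu(\rho^{-22/\nu})$. If $\nu\to\infty$ slowly enough, these two bounds are $o(\rho^{10})$ and $\rho^{-o(1)}$. The map $y\mapsto\min(y,\Lambda)^2$ is $2\Lambda$-Lipschitz on $[0,\infty)$, and $y-d$ has bounded sub-Gaussian norm. Finally, capping at $\Lambda$ changes $\EE y^2$ by $O(1+d^2)$ in general, and by $O(\Lambda^2e^{-c\Lambda^2})=o(\rho^{10})$ when $d\le\Lambda/2$.
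\end{proof}

Put $Y_{ij}=D-g(\delta_{ij})/2$ and $Y_{ii}=D$. Lift $z\in\RR^D$ to
\[
v(z)=(z,a(z),1)\in\RR^{D+2},\qquad a(z)=(D-|z|^2)/2 .
\]
Let $J$ swap the last two coordinates, and let $\Pi$ set the last coordinate to zero. Then $v(z)^\top Jv(z')=D-|z-z'|^2/2$, which is the quantity that $Y$ estimates.

Fix a segment $\Seg_k$ and divide it into \emph{cells} of $rn\le B/2$ consecutive indices, numbered $c=1,2,\dots$. The last cell of $\Seg_M$ may be incomplete. If $k<M$, we also regard the first cell of $\Seg_{k+1}$ as cell $K+1$. Every pair within a cell or between adjacent cells is observed. The $n$ multiples of $r$ in a complete cell are its \emph{anchors}. We embed the first anchors by classical scaling and then proceed by a version of lateration \citep{gower,desilva}.

\paragraph{The first anchors.} Let $X_1$ and $Y_1$ be the submatrices of $X$ and $Y$ for the anchors of cell $1$. Let $\bar x$ be the mean of these locations and $H=I-\one\one^\top/n$. Put $\hat X_1=\hat U\Theta^{1/2}$, where $\Theta$ holds the positive parts of the $D$ largest eigenvalues of $HY_1H$ and $\hat U$ holds the eigenvectors. Set
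\[
\hat V_1=(\hat X_1,\hat a,\one),\qquad \hat a=\frac{Y_1\one}{n}-\frac{\one^\top Y_1\one}{2n^2}\one .
\]
Let $O_k$ be the orthogonal polar factor of $\hat X_1^+HX_1$. If that matrix is singular, use instead the polar factor of the first $D$ rows of $X_1$. Then $O_k$ is $\mathcal F_k$-measurable. If every $x_i$ is replaced by $Ux_i$, with $U$ orthogonal and $\Delta$ fixed, then $O_k$ becomes $O_kU^\top$. The targets of our estimates are
\[
z_i=O_k(x_i-\bar x),\qquad v_i=v(z_i).
\]

\paragraph{The other objects.} Let $V_c$ and $\hat V_c$ have rows $v_i^\top$ and $\hat v_i^\top$, with $i$ ranging over the anchors of cell $c$. For any object $j$ that is not an anchor of cell $1$, let $c(j)$ be the preceding cell, or $c(j)=1$ if $j$ lies in cell $1$. With $c=c(j)$, write the vector of entries $Y_{ij}$ between $j$ and the anchors of cell $c$ as $V_cJv_j+W_j$. Define $\hat v_j=(\hat z_j,\hat a_j,1)$ by applying $J\hat V_c^+$ to this vector and resetting the last coordinate to $1$. All $\hat v_j$ are functions of $\Delta$, and
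\begin{align}\label{eq:lat}
\hat v_j-v_j=T_cv_j+\Pi J\hat V_c^+W_j,\qquad T_c=-\Pi JS_cJ,\qquad S_c=I-\hat V_c^+V_c .
\end{align}
Suppose $\hat V_c$ has full column rank. Since $\hat V_c$ and $V_c$ share their last column, the last column of $S_c$ vanishes. Thus $T_cv_j$ does not involve $a(z_j)$ and is affine in $z_j$. This fact is what keeps our bounds uniform in $D$.

Let $\Gamma_c$ be the leading $D\times D$ block of $T_c$, and let $\Omega_c=(\Gamma_c-\Gamma_c^\top)/2$. When $k<M$, the anchors of cell $K+1$ are embedded twice. Lateration gives the matrix $\hat Z$ with rows $\hat z_j^\top$, and classical scaling in the next segment gives a matrix $\hat X'$. Put $C_k=(\hat X'^+\hat Z)^\top$. Let $\mathcal A$ be generated by the locations of all anchors in the cells above and by the observations among them.

\begin{lemma}\label{lem:anchor}
There is a high-probability event $\mathcal G\in\mathcal A$ on which the following hold. We have $|\bar x|\prec\sqrt\rho$, and every anchor has $|x_i|\le\Lambda/4$. Every $\hat V_c$ has full column rank, and
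\[
\|\hat V_c^+\|\le4/\sqrt n,\qquad \|T_c\|\prec c\rho,\qquad \|\hat V_c-V_c\|\prec\sqrt D,\qquad \|\Omega_{c+1}-\Omega_c\|\prec\rho .
\]
If $k<M$, then $C_k=(I+\Gamma_K)O_kO_{k+1}^\top+O_\prec(\rho)$.
\end{lemma}

\begin{proof}
Every bound below holds with high probability, and we take a union over the $O(K)$ cells.

\emph{Step 1: random matrix bounds.} The claims about $\bar x$ and $|x_i|$ are Gaussian tail bounds; note that there are at most $D\rho^{-2}$ anchors. The vector $(x,a(x)/\sqrt{D/2},1)$ has identity second moment. Its empirical second moment over the anchors of a cell is $I+o(1)$ in operator norm. For the leading block this is the usual Gaussian singular value bound. The other blocks have errors of $L^p$ norm $O(\sqrt{D/n})$ for every $p$, by the Marcinkiewicz--Zygmund inequality. Multiplying a column by $\sqrt{D/2}\ge1$ cannot reduce the least singular value. Moreover, $v(x_i)\mapsto v_i$ is a linear map within $O(|\bar x|)$ of an orthogonal one. Hence $\sigma_{\min}(V_c)\ge0.8\sqrt n$, and the column space of $V_c$ depends on $X$ only. The singular values of $HX_1$ are $(1+o(1))\sqrt n$.

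Let $W$ have entries $Y_{ij}-v_i^\top Jv_j$, with $i$ and $j$ ranging over the anchors of equal or adjacent cells. Given $X$, the entries are independent, apart from symmetry. Let $P,P'$ be projections of rank at most $D+2$ that are independent of $W$ given $X$. Lemma \ref{lem:debias} and the standard net argument \citep[proof of Theorem 4.4.5]{vershynin} give
\begin{align}\label{eq:W}
\|W\|\prec\sqrt{DB},\qquad\|PWP'\|\prec D .
\end{align}
Indeed, after centering, each bilinear form in unit vectors has sub-Gaussian norm $\prec\sqrt D$, and the nets have sizes $e^{O(n)}$ and $e^{O(D)}$. The bias has norm at most $n\rho^{10}$.

\emph{Step 2: a perturbation bound.} Let $V$ be one of the $V_c$ and let $P$ project onto its columns. Suppose that
\begin{align}\label{eq:form}
\hat V=V(I+T^\top)+F,\qquad\|T\|\le\tfrac12,\qquad\|F\|\prec\sqrt D,\qquad\|PF\|\prec D/\sqrt B .
\end{align}
Then $\sigma_{\min}(\hat V)\ge\sqrt n/4$. The projection $\hat P=\hat V\hat V^+$ satisfies $(I-P)\hat P=(I-P)F\hat V^+=O_\prec(\sqrt\rho)$. Therefore
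\begin{align}\label{eq:second}
\|\hat V^+F\|\le\|\hat V^+\|\big(\|PF\|+\|\hat P(I-P)\|\,\|F\|\big)\prec\rho .
\end{align}
Multiplying \eqref{eq:form} by $\hat V^+$ shows that $S=I-\hat V^+V$ obeys
\begin{align}\label{eq:rec}
S=(I-S)T^\top+O_\prec(\rho).
\end{align}

\emph{Step 3: the first cell.} We verify \eqref{eq:form} with $T=0$. Let $P_0$ project onto the columns of $HX_1$. We have $HY_1H=HX_1X_1^\top H+HWH$, so the diagonal entries of $\Theta$ are $(1+o(1))n$ and $H\hat U=\hat U$. The eigenvector equation gives
\[
(I-P_0)\hat U=(I-P_0)HW\hat U\Theta^{-1}=O_\prec(\sqrt\rho).
\]
With \eqref{eq:W}, this yields $\|PW\hat U\|\prec D$ and $\|\hat U^\top W\hat U\|\prec D$. From $\hat X_1^+HY_1H\hat X_1^{+\top}=I$ we get $(\hat X_1^+HX_1)(\hat X_1^+HX_1)^\top=I+O_\prec(\rho)$, and so
\begin{align}\label{eq:polar}
\hat X_1^+HX_1=O_k+O_\prec(\rho).
\end{align}
Write $\hat X_1=ZA+F_0$, where $Z=HX_1O_k^\top$ and
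\[
F_0=(I-P_0)\hat X_1=(I-P_0)HW\hat U\Theta^{-1/2}.
\]
Then $\|F_0\|\prec\sqrt D$. Since $P$ commutes with $P_0$ and $H$, also $\|PF_0\|\prec D/\sqrt B$. Next, $\hat X_1^+F_0=\Theta^{-1}F_0^\top F_0=O_\prec(\rho)$. Applying $\hat X_1^+$ to the decomposition and using \eqref{eq:polar} gives $A=I+O_\prec(\rho)$, whence $\|Z(A-I)\|\prec D/\sqrt B$. Finally, the error in $\hat a$ is $W\one/n-(\one^\top W\one)\one/(2n^2)$. It satisfies both bounds required of $F$, by \eqref{eq:W} and $P\one=\one$. Thus \eqref{eq:form} holds and $\|S_1\|\prec\rho$.

\emph{Step 4: later cells.} By \eqref{eq:lat},
\[
\hat V_{c+1}=V_{c+1}(I+T_c^\top)+F,\qquad F=W\hat V_c^{+\top}J\Pi,
\]
where $W$ is independent of $\hat V_c$ given $X$. As long as $\|\hat V_c^+\|\le4/\sqrt n$ and $\|S_c\|\le\frac12$, the bounds \eqref{eq:W} give \eqref{eq:form}. Then \eqref{eq:rec} gives
\[
\|S_{c+1}\|\le(\|S_c\|+\theta\rho)/(1-\|S_c\|)
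\]
with one $\theta=\rho^{-o(1)}$ for all $c$. Since $K^2\theta\rho\to0$, induction yields $\|T_c\|\le\|S_c\|\le2c\theta\rho$. Now \eqref{eq:rec} reads $S_{c+1}=T_c^\top+O_\prec(\rho)$. Hence $\Gamma_{c+1}=-\Gamma_c^\top+O_\prec(\rho)$, which proves the claim about $\Omega_c$. The product $V_{c+1}T_c^\top$ does not involve the column of values $a(z_i)$, so its norm is $\prec\sqrt B\,K\rho\prec\sqrt D$.

\emph{Step 5: the link.} Let $X'$ hold the anchor locations of cell $K+1$. Step 4 shows that $\hat Z=HX'O_k^\top(I+\Gamma_K^\top)+\one\gamma^\top+F'$ for some vector $\gamma$, where $F'$ consists of the first $D$ columns of $F$. Apply Step 3 to the next segment. It gives $\hat X'^+\one=0$ and $\hat X'^+HX'=O_{k+1}+O_\prec(\rho)$. It also shows that the argument for \eqref{eq:second} applies to $\hat X'^+F'$. The formula for $C_k$ follows.
\end{proof}

Condition on $\mathcal A$ and work on $\mathcal G$. For a non-anchor $j\in\Seg_k$, let $\mathcal D_j$ consist of $x_j$ and the observations between $j$ and the anchors of cell $c(j)$. The $\mathcal D_j$ are independent, and the $z_j$ are i.i.d.\ $N(-O_k\bar x,I)$. Write
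\[
\epsilon_j=\hat v_j-v_j=(e_j,\alpha_j,0),\qquad\bar\epsilon_j=\EE[\epsilon_j\mid\mathcal A,x_j].
\]
By Lemma \ref{lem:debias} and the Gaussian tail of $|x_j|$, the vector $\bar\epsilon_j-T_{c(j)}v_j$ has $L^p$ norm $O(\rho^{10})$. Recall that $T_{c(j)}v_j$ is affine in $z_j$. Hence \eqref{eq:lat} and Lemmas \ref{lem:debias} and \ref{lem:anchor} give, for every fixed $p$ and uniformly over unit vectors $b$,
\begin{align}\label{eq:eps}
\|b^\top\epsilon_j\|_p\prec\sqrt\rho,\qquad\|b^\top\bar\epsilon_j\|_p\prec K\rho .
\end{align}
Summing over coordinates gives $\|\epsilon_j\|_p\prec\sqrt{\rho D}$ and $\|\bar\epsilon_j\|_p\prec K\rho\sqrt D$.

A tilde will denote the same construction applied to $(\tilde X,\Delta)$, which has the same law as $(X,\Delta)$. Define $Q_k=\tilde O_k^\top O_k$, and let $Q(i)=Q_k$ for $i\in\Seg_k$.

\begin{lemma}\label{lem:local}
For every $k\le M$,
\[
\sum_{i\in\Seg_k}\EE\Big[|\tilde x_i-Q_kx_i|^2+(|\tilde x_i|^2-|x_i|^2)^2\Big]\prec\rho D|\Seg_k| .
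\]
\end{lemma}

\begin{proof}
On $\mathcal G$ we have $|v_i-v(O_kx_i)|\prec\sqrt\rho\,(1+|x_i|)$ and $\|\hat V_c-V_c\|_F^2\prec D^2=\rho DB$. Together with \eqref{eq:eps}, this gives $\sum_i\EE[1_{\mathcal G}|\hat v_i-v(O_kx_i)|^2]\prec\rho D|\Seg_k|$. The same bound holds for $\tilde X$, with the same $\hat v_i$. On $\mathcal G\cap\tilde{\mathcal G}$, apply the triangle inequality. On the complement, apply Cauchy--Schwarz and $\EE|v(x_i)|^4=O(D^2)$.
\end{proof}

\subsection{Efficient Estimates of Rotations}\label{sec:eff}

Lateration accumulates a rotation $\Omega=\Omega_K$ across the segment. We remove it by a one-step correction \citep[Section 5.7]{vdv} that uses the observations between non-anchors. These have not been used so far, and they carry almost all of the information.

\begin{lemma}\label{lem:eff}
For $k<M$ there is an orthogonal matrix $R_k$, computed from the observations within $\Seg_k\cup\Seg_{k+1}$, such that $G_k=O_k^\top R_kO_{k+1}$ satisfies $\nm{G_k-e^{\zeta_k}}=o(\sqrt\lambda)$, uniformly in $k$.
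\end{lemma}

\begin{proof}
Let $t_{ij}=v_i^\top Jv_j/\sqrt D$ and $\hat t_{ij}=\hat v_i^\top J\hat v_j/\sqrt D$. Then $d_{ij}=d(t_{ij})$, where $d(t)=(2D-2\sqrt D\,t)^{1/2}$. Fix a smooth $\chi:\RR\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$, and put $\chi_d=\chi(rd^2/D)$. Define
\[
\omega(t)=\frac{\chi_{d(t)}\sqrt D}{\sigma^2d(t)},\qquad\psi(y,t)=\omega(t)\{y-\mu(d(t))\},
\]
both taken to be zero for $t\ge\sqrt D$, and
\[
h_{ij}=\psi(\delta_{ij},\hat t_{ij})\,\hat z_i\wedge\hat z_j,\qquad h_{ij}^\circ=\psi(\delta_{ij},t_{ij})\,z_i\wedge z_j .
\]
Let $\sum'$ run over observed pairs $i<j$ of non-anchors in $\Seg_k$. With $\En'=\sum'f_{ij}^2$ and $\Fb'=\EE[\chi_{d_{12}}\Fi(d_{12})]$, set
\[
\hat\Omega=\frac{\sqrt D}{\Fb'\En'}\sump f_{ij}h_{ij},\qquad R_k=e^{-\hat\Omega}\operatorname{polar}(C_k).
\]
Define $\Omega^\circ$ in the same way as $\hat\Omega$, with $h^\circ_{ij}$ in place of $h_{ij}$.

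\emph{Step 1: the leading term.} The matrix $-O_k^\top\Omega^\circ O_k$ differs from $\zeta_k$ in four ways.
\begin{itemize}
\item Pairs containing an anchor are omitted. They account for a fraction $O(1/r)$ of $\En$.
\item The factors $\chi_{d_{ij}}$ are inserted. They differ from $1$ with probability at most $\mathbb P(d_{12}^2\le2D/r)=o(1)$, uniformly in $D$.
\item The normalization changes by a factor $1+o(1)$.
\item The term $\bar x\wedge(x_i-x_j)$ is added to $x_i\wedge x_j$. Its squared Frobenius norm is at most $2|\bar x|^2d_{ij}^2$, and $\EE|\bar x|^2=D/n$.
\end{itemize}
Both matrices are sums of the $s_{ij}$ with coefficients that depend only on $X$. Orthogonality of the scores and \eqref{eq:gauss} therefore give
\begin{align}\label{eq:oracle}
\nm{\Omega^\circ+O_k\zeta_kO_k^\top}=o(\sqrt\lambda).
\end{align}

In Steps 2--4 we condition on $\mathcal A$, work on $\mathcal G$, and measure matrices in the \emph{Frobenius} norm. We will prove
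\begin{align}\label{eq:claim}
\EE\Big\|\frac1{\En'}\sump f_{ij}(h_{ij}-h^\circ_{ij})-\frac{\Fb'}{\sqrt D}\Omega\Big\|_F^2\prec\rho^2 .
\end{align}

\emph{Step 2: bounds on derivatives.} Let $\bar\psi(t,u)=\omega(t+u)\{\mu(d(t))-\mu(d(t+u))\}$ be the mean of $\psi(y,t+u)$ for $y\sim p_{d(t)}$. On the support of $\omega$ we have $d(t)^2\ge D/r$, and $d'(t)=-\sqrt D/d(t)$. It follows that $\omega$ and its first three derivatives are $\prec1$, and that
\begin{align}\label{eq:psi}
|\bar\psi(t,u)|\prec|u|,\qquad|\partial_u^l\bar\psi(t,u)|\prec1+|u|\quad(l\le3),\qquad\partial_u\bar\psi(t_{ij},0)=\frac{D\chi_{d_{ij}}\Fi(d_{ij})}{d_{ij}^2}.
\end{align}
For a given pair, $\hat t_{ij}-t_{ij}=u_i+u_j+u_{ij}$, where
\[
u_i=\frac{e_i^\top z_j+\alpha_i}{\sqrt D},\qquad u_j=\frac{z_i^\top e_j+\alpha_j}{\sqrt D},\qquad u_{ij}=\frac{e_i^\top e_j}{\sqrt D}.
\]
Independence of $\mathcal D_i$ and $\mathcal D_j$, together with \eqref{eq:eps}, gives
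\begin{align}\label{eq:u}
\|u_i\|_p+\|u_j\|_p\prec\sqrt\rho,\qquad\|u_{ij}\|_p\prec\rho,\qquad\|\EE e_je_j^\top\|\prec\rho,\qquad\|\EE z_jz_j^\top\|\le2 .
\end{align}
If $\epsilon_i$ or $\epsilon_j$ is replaced by $\bar\epsilon_i$ or $\bar\epsilon_j$, the corresponding factor $\sqrt\rho$ improves to $K\rho$.

To avoid losing powers of $D$, we use Bessel's inequality in the following form. For independent random vectors $b,b'$ and any random scalar $\varphi$,
\begin{align}\label{eq:bessel}
|\EE\varphi b|\le\|\varphi\|_2\|\EE bb^\top\|^{1/2},\qquad
\|\EE\varphi\,bb'^\top\|_F\le\|\varphi\|_2\|\EE bb^\top\|^{1/2}\|\EE b'b'^\top\|^{1/2}.
\end{align}
Both follow by testing against a unit vector or matrix and applying Cauchy--Schwarz.

\emph{Step 3: the mean.} For $s,s'\in[0,1]$ let
\[
F(s,s')=\EE\big[\bar\psi(t_{ij},su_i+s'u_j+ss'u_{ij})\,(z_i+se_i)\wedge(z_j+s'e_j)\big].
\]
Then $F(1,1)=\EE(h_{ij}-h^\circ_{ij})$ and $F(0,0)=0$. The matrix $\varphi_j=F(0,1)$ does not depend on $i$, and antisymmetry gives $F(1,0)=-\varphi_i$. By \eqref{eq:psi}--\eqref{eq:bessel}, each partial derivative of $F$ of order $l\le3$ has norm $\prec\rho^{l/2}$.

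The integrand of $\partial_s\partial_{s'}F(0,0)$ is bilinear in $(\epsilon_i,\epsilon_j)$, with coefficients that depend only on $(z_i,z_j)$. We may therefore replace the errors by $\bar\epsilon_i$ and $\bar\epsilon_j$, so this derivative has norm $\prec K^2\rho^2\le\rho^{3/2}$. Integrating $\partial_s\partial_{s'}F$ over the unit square gives
\begin{align}\label{eq:grad}
\EE(h_{ij}-h^\circ_{ij})=\varphi_j-\varphi_i+O_\prec(\rho^{3/2}).
\end{align}

Next, $\varphi_j=\partial_{s'}F(0,0)+O_\prec(\rho)$. With $c=c(j)$, replacing $\epsilon_j$ by $T_cv_j$ gives
\[
\varphi_j=\sqrt D\;\EE\Big[\frac{\chi_{d_{ij}}\Fi(d_{ij})}{d_{ij}^2}\big(z_i^\top\Gamma_cz_j+\gamma^\top z_i+\beta^\top z_j+\beta_0\big)\,z_i\wedge z_j\Big]+O_\prec(\rho),
\]
where $\gamma,\beta,\beta_0$ are blocks of $T_c$. We may compute this expectation as if $z_i,z_j$ were standard normal. Indeed, the likelihood ratio is $1+O(|\bar x|)$ in $L^4$, so by \eqref{eq:bessel} the change in $\varphi_j$ is $\prec K\rho^{3/2}$. The terms in $\gamma$ and $\beta$ then vanish, as they are odd under $(z_i,z_j)\mapsto(-z_i,-z_j)$. The terms in $\beta_0$ and in the symmetric part of $\Gamma_c$ vanish, as they are odd under exchange of $z_i$ and $z_j$. The remaining term is evaluated by polarizing \eqref{eq:gauss}:
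\begin{align}\label{eq:response}
\varphi_j=\Fb'\,\Omega_{c(j)}/\sqrt D+O_\prec(\rho).
\end{align}

We now sum by parts. Let $\ell_j=\sum_i(f_j-f_i)$, summed over non-anchors $i\in\Seg_k$ with $|i-j|\le B$. Then $\sum'f_{ij}(\varphi_j-\varphi_i)=\sum_j\ell_j\varphi_j$ and $\sum_j\ell_jf_j=\En'$. There are two cases.
\begin{enumerate}
\item Suppose $j$ is within $2B$ of an end of the segment. Then $\ell_j=O(B/K)$. At the left end, $f_j=O(1/K)$ and $\|\Omega_{c(j)}\|\prec\rho$. At the right end, $1-f_j=O(1/K)$ and $\|\Omega_{c(j)}-\Omega\|\prec\rho$. Since $\|\Omega\|\prec K\rho$, we have $\|\Omega_{c(j)}-f_j\Omega\|\prec\rho$ at both ends.
\item Otherwise $f$ is linear on $[j-B,j+B]$. The sum of $j-i$ over this interval is zero. Its sum over the anchors is $O(B)$, because they form an arithmetic progression of $O(B/r)$ terms centered within $r$ of $j$. Hence $\ell_j=O(1/K)$, while $\|\Omega_{c(j)}-f_j\Omega\|\prec K\rho$.
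\end{enumerate}
Combine these bounds with \eqref{eq:grad}, \eqref{eq:response} and $\sum'|f_{ij}|=O(B^2)$. The mean of the matrix inside the norm in \eqref{eq:claim} has norm
\[
\prec\frac K{B^2}\Big(B\cdot\frac BK\cdot\rho+L\cdot\frac1K\cdot K\rho+B^2\rho^{3/2}\Big)\prec\rho .
\]
We also record that $\sum_j\ell_j^2=O(B^3/K^2)$.

\emph{Step 4: the variance.} The difference $h_{ij}-h^\circ_{ij}$ is a function of $\mathcal D_i$, $\mathcal D_j$ and an independent variable that generates $\delta_{ij}$. We use the decomposition of \citet{hoeffding}: after subtracting the mean and the projections onto $\mathcal D_i$ and $\mathcal D_j$, the remainders for distinct pairs are orthogonal. Since
\[
|\psi(\delta_{ij},t_{ij}+u)-\psi(\delta_{ij},t_{ij})|\prec|u|(1+|s_{ij}|),
\]
we have $\EE\|h_{ij}-h^\circ_{ij}\|_F^2\prec\rho D^2$. The remainders thus contribute $\prec\rho D^2/\En\asymp K\rho^3$ to \eqref{eq:claim}.

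For the projections, $\EE[h_{ij}-h^\circ_{ij}\mid\mathcal D_i]=\hat z_i\wedge b_{ij}(1)$, where
\[
b_{ij}(s)=\EE\big[\bar\psi\big(t_{ij},u_i+s(u_j+u_{ij})\big)(z_j+se_j)\mid\mathcal D_i\big].
\]
The vector $b_i=b_{ij}(0)$ does not depend on $j$. By \eqref{eq:psi}--\eqref{eq:bessel}, $\|b_i\|_4\prec\sqrt\rho$ and $\|b_{ij}''(s)\|_4\prec\rho$. The integrand of $b_{ij}'(0)$ is linear in $\epsilon_j$, which we may replace by $\bar\epsilon_j$. Hence $\|b_{ij}'(0)\|_4\prec K\rho$, and so $\|b_{ij}(1)-b_i\|_4\prec K\rho$. Summing over the non-anchor neighbors $j$ on both sides of $i$,
\[
\Big\|\sum_jf_{ij}b_{ij}(1)\Big\|_4\prec|\ell_i|\sqrt\rho+B\rho .
\]
Also $\|\hat z_i\|_4=O(\sqrt D)$. The projections for different $i$ are independent, so they contribute
\[
\prec\frac D{\En^2}\Big(\rho\sum_i\ell_i^2+LB^2\rho^2\Big)=O(\rho^2+K^3\rho^3).
\]
This proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} Let $\zeta=O_k\zeta_kO_k^\top$. By \eqref{eq:scales}, \eqref{eq:oracle} and \eqref{eq:claim},
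\[
\nm{1_{\mathcal G}(\hat\Omega-\Omega+\zeta)}=o(\sqrt\lambda).
\]
On $\mathcal G$, Lemma \ref{lem:anchor} and $\|\Gamma_K\|^2\prec\rho$ give $\operatorname{polar}(C_k)=e^\Omega O_kO_{k+1}^\top+O_\prec(\rho)$ in operator norm. For skew-symmetric matrices, Duhamel's formula gives
\[
\|e^A-e^{A'}\|_F\le\|A-A'\|_F,\qquad\|e^{A+A'}-e^Ae^{A'}\|_F\le\|A\|_F\|A'\| .
\]
Since $\|\Omega\|=o(1)$ on $\mathcal G$, we get $\nm{1_{\mathcal G}(e^{-\hat\Omega}e^\Omega-e^\zeta)}=o(\sqrt\lambda)$. The complement of $\mathcal G$ contributes at most $4\,\mathbb P(\mathcal G^c)=o(\lambda)$ to $\nm{G_k-e^{\zeta_k}}^2$.
\end{proof}

\subsection{Products of Rotations}

For $k\le l\le M$ put
\[
R_{kl}=R_k\cdots R_{l-1},\qquad G_{kl}=G_k\cdots G_{l-1}=O_k^\top R_{kl}O_l,\qquad U_{kl}=e^{\zeta_k}\cdots e^{\zeta_{l-1}} .
\]
At the threshold these products have on the order of $1/\lambda$ factors, so the errors in Lemma \ref{lem:eff} cannot simply be added. Symmetry allows us to add their squares instead.

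\begin{lemma}\label{lem:prod}
Uniformly in $k\le l\le M$,
\begin{gather}
\nm{G_{kl}-U_{kl}}^2\le(l-k)\,o(\lambda),\qquad\nm{G_{kl}-I}^2\le C(l-k)\lambda,\label{eq:compare}\\
\nm{\EE[G_{kl}\mid\mathcal F_k]-e^{-(l-k)\lambda/2}I}\to0 .\label{eq:cond}
\end{gather}
\end{lemma}

\begin{proof}
Let $A_l=U_{kl}^\top G_{kl}$, with $A_{k-1}=I$, and let $E_l=G_le^{-\zeta_l}$. Then $\ntr A_{l+1}=\ntr(A_lE_l)$. Applying one orthogonal matrix to all the $x_i$ preserves the law of $(X,\Delta)$ and conjugates $E_l$. Hence $\EE E_l$ is scalar. As $E_l$ is orthogonal,
\[
\EE E_l=\big(1-\tfrac12\nm{E_l-I}^2\big)I=(1-o(\lambda))I .
\]
The matrix $A_{l-1}$ involves only segments up to $l-1$, so it is independent of $E_l$. Also $\nm{A_l-A_{l-1}}=O(\sqrt\lambda)$. Therefore
\[
|\EE\,\ntr(A_{l+1}-A_l)|\le|\EE\,\ntr\{A_{l-1}(E_l-I)\}|+\nm{A_l-A_{l-1}}\,\nm{E_l-I}=o(\lambda).
\]
Since $\nm{G_{kl}-U_{kl}}^2=2-2\,\EE\,\ntr A_l$, the first bound in \eqref{eq:compare} follows. By Lemma \ref{lem:zeta}, $\EE e^{\zeta_j}=\kappa I$ with $\kappa=1-\lambda/2+O(\lambda^2)$. Thus $\nm{U_{kl}-I}^2=2(1-\kappa^{l-k})$, which gives the second bound.

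Let $\eta_j=e^{\zeta_j}-\kappa I-\zeta_j$. These matrices are i.i.d.\ and centered, with $\nm{\eta_j}^2\le\frac14\EE\,\ntr\zeta_j^4=O(\lambda^2)$. Iterating $U_{k,j+1}=U_{kj}(\kappa I+\zeta_j+\eta_j)$ gives
\[
U_{kl}=\kappa^{l-k}I+\sum_{j=k}^{l-1}\kappa^{l-1-j}U_{kj}\zeta_j+\sum_{j=k}^{l-1}\kappa^{l-1-j}U_{kj}\eta_j .
\]
By Lemma \ref{lem:zeta}, the first sum has conditional mean zero given $\mathcal F_k$. The terms of the second sum are orthogonal, so its squared norm is $O(\lambda^2)/(1-\kappa^2)=O(\lambda)$. With \eqref{eq:compare}, this proves \eqref{eq:cond} uniformly over $(l-k)\lambda\le t$, for each fixed $t$.

For larger $l-k$, take $j=l-\lfloor t/\lambda\rfloor$. Since $G_{kj}$ is orthogonal and $\mathcal F_j$-measurable,
\[
\nm{\EE[G_{kl}\mid\mathcal F_k]}\le\nm{\EE[G_{jl}\mid\mathcal F_j]}=e^{-t/2}+o(1).
\]
Letting $t\to\infty$ completes the proof.
\end{proof}

\subsection{Completing the Proof}

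\begin{proof}[Proof of Theorem \ref{thm:frame}]
Part 1 follows from Lemma \ref{lem:local}.

For part 2, write $O_lO_k^\top=R_{kl}^\top O_kG_{kl}O_k^\top$. Here $R_{kl}$ is a function of $\Delta$ and $O_k$ is $\mathcal F_k$-measurable. Conditioning first on $\mathcal F_k$ and using \eqref{eq:cond},
\[
\nm{\EE[O_lO_k^\top\mid\Delta]-e^{-(l-k)\lambda/2}R_{kl}^\top}\to0 .
\]
Since $X$ and $\tilde X$ are i.i.d.\ given $\Delta$,
\begin{align}\label{eq:overlap}
\EE\,\ntr(Q_k^\top Q_l)=\EE\,\ntr\{(\tilde O_l\tilde O_k^\top)^\top O_lO_k^\top\}=\nm{\EE[O_lO_k^\top\mid\Delta]}^2=e^{-(l-k)\lambda}+o(1),
\end{align}
uniformly in $k\le l$. For $i\in\Seg_k$ and $j\in\Seg_l$, \eqref{eq:scales} gives $(l-k)\lambda=(1+o(1))|i-j|/\xi+o(1)$. This proves part 2.

For part 3, fix $D$ and a starting segment $k$, which may depend on $N$. From $O_l=R_{kl}^\top O_kG_{kl}$ we obtain
\begin{align}\label{eq:Q}
Q_l=\tilde G_{kl}^\top Q_kG_{kl},\qquad\text{so that}\qquad Q_k^\top Q_l=(Q_k^\top\tilde G_{kl}Q_k)^\top G_{kl}.
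\end{align}
By \eqref{eq:compare}, we may replace $G$ and $\tilde G$ by $U$ and $\tilde U$. Let $\zeta_j'=Q_k^\top\tilde\zeta_jQ_k$ and $\mathcal H_j=\mathcal F_j\vee\tilde{\mathcal F}_j$, extending both sequences by independent copies past the last segment. Lemma \ref{lem:zeta} and conditional independence show that, for $j\geq k$, the pair $(\zeta_j,\zeta_j')$ has mean zero and uncorrelated components given $\mathcal H_j$.

Consider sums over $k\le j<k+t/\lambda$. The sum of $\EE[\zeta_j\otimes\zeta_j\mid\mathcal H_j]$ differs from $\sum\zeta_j\otimes\zeta_j$ by a martingale with second moment $O(\lambda)$. The latter sum has i.i.d.\ terms, and converges in probability to $2t/(D-1)$ times the identity on skew-symmetric matrices. This limit is invariant under conjugation, so the same holds for $\zeta'_j$. The fourth moments sum to $O(\lambda)$, which gives the Lindeberg condition. By the martingale functional central limit theorem \citep[Theorem 7.1.4]{ethier}, the partial sums converge to two independent Brownian motions $\beta,\beta'$ with this covariance.

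The products solve linear equations driven by the partial sums of $e^{\zeta_j}-I=\zeta_j+\eta_j+(\kappa-1)I$ and of their primed versions. These drivers converge jointly to $\beta_t-tI/2$ and $\beta'_t-tI/2$. On bounded intervals, each is a martingale with bounded expected quadratic variation plus a drift of bounded variation. Under these conditions the solutions converge as well \citep[Theorem 5.4]{kurtz}. The limits solve $dU=U\,d\beta-\frac12U\,dt$ and its primed version. They are independent Brownian motions $U,U'$ on $SO(D)$ with mean $e^{-t/2}I$. By bi-invariance, $U'^\top U$ is a Brownian motion of twice the speed, and so has the law of $\mathcal U$.
\end{proof}

The conditions used in the last two paragraphs persist after conditioning on $\mathcal H_k$-measurable events whose probabilities are bounded below. The limit is therefore asymptotically independent of any sequence of $\mathcal H_k$-measurable orthogonal matrices. We use this below.

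\begin{proof}[Proof of Theorem \ref{thm:curve}]
Let $\pi_k=|\Seg_k|/N$. We consider two cases.

\emph{Case 1: $D$ is fixed.} For orthogonal $U$, put $\Upsilon(U)=\EE(|x-y|-|x-Uy|)^2$ with $x,y$ independent standard normal vectors. By Lemma \ref{lem:local}, we may replace $\tilde x_i$ by $Q(i)x_i$ in the $\MSE$. The empirical measure of the $x_i$ in a segment converges to $N(0,I)$ in expected squared Wasserstein-2 distance, uniformly over segments. The function $(x,y)\mapsto|x-y|-|x-Uy|$ is Lipschitz uniformly in $U$. Hence
\[
\MSE=\sum_{k,l}\pi_k\pi_l\,\EE\Upsilon(Q_k^\top Q_l)+o(1).
\]
We claim that $\EE\Upsilon(Q_k^\top Q_l)-\Psi_D(|l-k|\lambda)\to0$ uniformly. It suffices to treat sequences with $(l-k)\lambda\to t\in[0,\infty]$. For finite $t$, apply part 3 of Theorem \ref{thm:frame}. For $t=\infty$, fix $t'<\infty$ and factor $Q_k^\top Q_l=(Q_k^\top Q_j)(Q_j^\top Q_l)$ with $j=l-\lfloor t'/\lambda\rfloor$. Every subsequential limit has the form $A\,\mathcal U_{t'}$, with $A$ orthogonal and independent of $\mathcal U_{t'}$. As $t'\to\infty$, $\EE\Upsilon(A\,\mathcal U_{t'})\to\Psi_D(\infty)$ uniformly in $A$, because $A\,\mathcal U_\infty y$ is uniform on the sphere of radius $|y|$. This proves the claim. For a uniformly chosen pair, $|i-j|/N$ has limiting density $2(1-s)$, and the theorem follows.

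\emph{Case 2: $D\to\infty$.} The inequality $|\sqrt u-1-(u-1)/2|\le(u-1)^2/2$ gives
\[
d_{ij}=\sqrt{2D}+\frac{|x_i|^2+|x_j|^2-2D-2x_i^\top x_j}{2\sqrt{2D}}+O(D^{-1/2})\quad\text{in }L^2,
\]
and likewise for $\tilde d_{ij}$. By Lemma \ref{lem:local}, the squared norms make a negligible contribution to $\tilde d_{ij}-d_{ij}$ on average. Thus
\[
\MSE=\frac1{2DN^2}\sum_{i\ne j}\EE(\tilde x_i^\top\tilde x_j-x_i^\top x_j)^2+o(1)=1-\nm{\tilde X^\top X/N}^2+o(1),
\]
where the diagonal terms cost $O(D/N)=o(1)$. Let $X_{(k)}$ hold the rows of $X$ in $\Seg_k$. Then
\[
\tilde X_{(k)}^\top X_{(k)}=Q_kX_{(k)}^\top X_{(k)}+(\tilde X_{(k)}-X_{(k)}Q_k^\top)^\top X_{(k)} .
\]
We have $\nm{X_{(k)}^\top X_{(k)}/|\Seg_k|-I}^2=(D+1)/|\Seg_k|$. Also $\|X_{(k)}\|\le2|\Seg_k|^{1/2}$ outside an event of probability $e^{-cB}$. Lemma \ref{lem:local} now gives $\nm{\tilde X^\top X/N-\sum_k\pi_kQ_k}\to0$. By \eqref{eq:overlap},
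\[
\MSE=1-\sum_{k,l}\pi_k\pi_le^{-|k-l|\lambda}+o(1)\longrightarrow1-2\int_0^1(1-s)e^{-\tau s}\,ds.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:adapt}}\label{app:B}

\subsection{Lower Bounds}

The identities \eqref{eq:gauss} and \eqref{eq:ibp} hold for all $N$, $B$ and $D$. The latter also holds for adaptive designs, since the selection rule contributes a factor to the joint density that does not depend on $X$. Apply it to $h=d_{ij}-\EE[d_{ij}\mid\Delta]$. Cauchy--Schwarz gives a form of the van Trees inequality \citep{gill}:
\begin{align}\label{eq:vt}
\EE(\tilde d_{ij}-d_{ij})^2\ge\frac{2(\EE\,\mathcal Vd_{ij})^2}{\EE s_{\mathcal V}^2}.
\end{align}
The Gaussian Poincar\'e inequality gives $\operatorname{Var}d_{ij}\le2$. Hence $(\EE d_{ij})^2\ge2D-2\ge D$, and $\MSE\le4$.

\begin{proof}[Proof of Proposition \ref{prop:adapt}]
We may assume $m\le N^2$. For $i\neq j$, let $\mathcal V$ move $x_i$ with velocity $x_j$ and fix the other points. By symmetry between $x_i$ and $x_j$, $\EE\,\mathcal Vd_{ij}=-\EE d_{ij}/2$. Given $X$, the terms of the sum in $s_{\mathcal V}$ are martingale differences in the order of selection. Thus
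\[
\EE s_{\mathcal V}^2\le D+C\,\EE\sum_{l:\,\{i,l\}\text{ observed}}\Big(\frac{x_j^\top(x_i-x_l)}{d_{il}}\Big)^2 .
\]
For any unit vector $b$ we have $\sum_j(x_j^\top b)^2\le\|X\|^2$, and $\EE\|X\|^2\le C(N+D)$. The average of $\EE s_{\mathcal V}^2$ over ordered pairs $(i,j)$ is therefore at most
\[
D+Cm(N+D)/N^2\le C'(D+m/N).
\]
Jensen's inequality and \eqref{eq:vt} give $\MSE\ge cD/(D+m/N)$.
\end{proof}

For the banded design, this gives $\MSE\ge c\min\{1,D/B\}$. It remains to show that $\MSE\ge c\min\{1,ND^2/B^3\}$, and for this we may assume $N\ge D$. Fix a pair with $j-i\ge N/2$. Let $f_l$ equal $0$ for $l\le i$, equal $1$ for $l\ge j$, and be linear in between. Let $\mathcal V$ move each $x_l$ with velocity $f_lAx_l$, where now $A=x_i\wedge x_j$. Direct calculation and \eqref{eq:gauss} give
\[
\langle X,\mathcal V\rangle=0,\qquad\operatorname{div}\mathcal V=-(D-1)x_i^\top x_j,\qquad\EE\,\mathcal Vd_{ij}=-\EE\frac{\|A\|_F^2}{2d_{ij}}=-\frac{D-1}2\,\EE d_{ij}.
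\]
The divergence contributes $O(D^3)$ to $\EE s_{\mathcal V}^2$. An observed pair $\{l,l'\}$ contributes at most $C(f_{l'}-f_l)^2\,\EE(x_l^\top Ax_{l'}/d_{ll'})^2$. There are three kinds of pairs.
\begin{enumerate}
\item For pairs disjoint from $\{i,j\}$, the expectation is $D-1$, by \eqref{eq:gauss}. Their total is $O(DB^3/N)$.
\item Suppose $l'\in\{i,j\}$ and $l\notin\{i,j\}$. Given $x_i$ and $x_j$, the law of the unit vector $(x_l-x_{l'})/d_{ll'}$ is invariant under orthogonal maps fixing $x_{l'}$, and $Ax_{l'}\perp x_{l'}$. The expectation is thus at most $\EE|Ax_{l'}|^2/(D-1)=O(D^2)$. There are at most $4B$ such pairs, with total $O(D^2B^3/N^2)=O(DB^3/N)$.
\item The pair $\{i,j\}$, if observed, contributes $O(D^3)$, by \eqref{eq:gauss}.
\end{enumerate}
By \eqref{eq:vt}, $\EE(\tilde d_{ij}-d_{ij})^2\ge cD^3/(D^3+DB^3/N)$. A fixed positive fraction of all pairs have $j-i\ge N/2$. This proves the lower bound in \eqref{eq:rate}, and with it the ``only if'' part of \eqref{eq:iff}.

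\subsection{Upper Bounds}

Suppose $B^3/(ND^2)\to\infty$. Since $B<N$, we have $B/D\to\infty$. Every subsequence then has a further subsequence that satisfies Assumption \ref{ass} with $\tau=0$. Theorem \ref{thm:curve} gives $\MSE\to0$, which completes the proof of \eqref{eq:iff}.

Since $\MSE\le4$, the upper bound in \eqref{eq:rate} is immediate when $\rho$ is bounded below. It therefore suffices to show that $\MSE\prec\rho+N/\xi$ along every sequence with $\rho\to0$. By \eqref{eq:compare} and \eqref{eq:Q}, $\nm{Q_k-Q_1}^2\le CN/\xi$ for all $k$. Lemma \ref{lem:local} and the bound on $\|X_{(k)}\|$ then give
\begin{align}\label{eq:global}
\frac1{ND}\,\EE\|\tilde X-XQ_1^\top\|_F^2\prec\rho+N/\xi .
\end{align}
If $D\le r^2$, then $D\prec1$, and the claim follows from \eqref{eq:global} and the triangle inequality.

If $D>r^2$, the event $d_{ij}^2<D$ has probability at most $e^{-cD}$. It contributes $O(De^{-cD/2})=O(\rho)$ to the $\MSE$. Outside this event, $(\tilde d_{ij}-d_{ij})^2\le(\tilde d_{ij}^2-d_{ij}^2)^2/D$. Expand the squared distances. Lemma \ref{lem:local} bounds the contribution of the squared norms. For the inner products, use \eqref{eq:global} and
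\[
\|\tilde X\tilde X^\top-XX^\top\|_F\le(\|X\|+\|\tilde X\|)\,\|\tilde X-XQ_1^\top\|_F .
\]
The first factor is at most $4\sqrt N$ outside an event of probability $O(e^{-cN})$, and that event contributes $O(\rho)$ by Cauchy--Schwarz. This proves the claim and Theorem \ref{thm:main}. \qed

\end{document}
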